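# Realizability of Conditional Covariance Operators for Dimensionality Reduction and Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel dimensionality reduction attaches a conditional covariance operator to each subspace of the explanatory variables, and rests on the fact that this operator decreases as the subspace grows. We ask whether the operators obey any other law. For a binary response and finitely many subspaces they do not, but new inequalities appear with three classes and three variables. We find all such laws: up to a common scale factor, the families that occur are exactly the solutions of a semidefinite completion problem. We then determine how much monotonicity misses. For subsets of at most $r$ variables, every monotone family is within a factor $d_r=\binom{r}{\lfloor r/2\rfloor}$ of one that occurs, and this constant is optimal already for three classes. The optimal additive error is exactly $\frac12-\frac1{1+\sqrt{d_r}}$. For projections onto $N$ lines and planes, the optimal factor has order $N^{1/3}$.

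## 1. Introduction

Fukumizu, Bach and Jordan (2003) measure the value of a subspace $S$ for predicting $Y$ from $X$ by the conditional covariance operator $\Sigma_{YY|\Pi_SX}$. Their Theorem 7 shows that this operator decreases when $S$ is enlarged, and that equality characterizes conditional independence. Their algorithm, like the later version of Fukumizu et al. (2009), compares the operators of many subspaces, most of which do not contain one another. We ask which families of operators such a comparison can encounter.

For scalar criteria the answer is classical. Cover and Van Campenhout (1977) showed that the Bayes errors of subsets of variables can be ordered in any way compatible with inclusion. In secret sharing, every monotone assignment of information to subsets can be realized (Ito et al., 1987, Farràs et al., 2017). These results suggest that monotonicity is the only law.

Work in other areas points the opposite way. Pedersen and Sato (2004) proved that the Gaussian laws $N(0,s)$, indexed by positive semidefinite matrices $s$ of size at least two, are not the marginals of a cone-parameter Lévy process. Brooks et al. (2022) showed that a hierarchy of experiments ordered by informativeness need not come from nested observations. Davidson et al. (1994) and Davidson (1995) studied the analogous obstruction for dilations of contractions indexed by a partial order. Thus the idea that an abstract order can obstruct joint realization is known. To our knowledge, the laws of conditional covariance operators have not been described, and the size of the obstruction has not been determined.

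We do both. The description is a semidefinite program, and it implies that every valid homogeneous linear inequality is a sum of squares. This contrasts with entropy, where inequalities beyond the elementary ones exist (Zhang and Yeung, 1998) and no complete list is known. Our main results are the two exact constants for variable selection. The extremal examples are monotone on *all* subspaces, so they cannot be excluded by applying Theorem 7 to auxiliary subspaces.

Section 2 formulates the problem and Section 3 describes the laws. Sections 4 and 5 measure the gap between these laws and monotonicity, and Section 6 concludes. Formal statements and proofs are collected in the Appendix.

## 2. Families of conditional covariance operators

Let $X$ take values in $\mathbb R^m$, and let $\mathcal H$ be a reproducing kernel Hilbert space with a bounded kernel on the range of $Y$. We define the conditional covariance operator by

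$$\langle g,\Sigma_{YY|U}\,g\rangle_{\mathcal H}=E\big[\mathrm{Var}[g(Y)\mid U]\big],$$

which is Eq. (15) of Fukumizu et al. (2003).

Fix the law of $Y$ and features $g_1,\dots,g_k\in\mathcal H$ such that $Z=(g_a(Y)-Eg_a(Y))_{a\le k}$ has identity covariance. We also allow $Z=Y$ to be standard Gaussian, which corresponds to the linear kernel. On these features, the operator $\Sigma_{YY}-\Sigma_{YY|\Pi_SX}$ has the matrix

$$M_S(X)=\mathrm{Cov}\big(E[Z\mid \Pi_SX]\big). \tag{1}$$

If $Y$ has $k+1$ classes, this matrix determines the whole operator.

We write $\le$ for the order of symmetric matrices, $\|\cdot\|$ for the operator norm, and $*$ for the adjoint. A *monotone family* assigns a symmetric $k\times k$ matrix $M_S$ to every subspace of $\mathbb R^m$ so that

$$M_{\{0\}}=0,\qquad S\subseteq T\ \Longrightarrow\ M_S\le M_T. \tag{2}$$

The matrices in Eq. (1) form a monotone family.

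Throughout, $\mathcal S$ is a finite collection of nonzero subspaces. A family $M$ is *realizable* on $\mathcal S$ if there are $c>0$ and $X$, jointly distributed with $Y$, such that $M_S(X)=cM_S$ for all $S\in\mathcal S$. The constant $c$ sets the overall strength of the signal. Realizability will turn out not to depend on the law of $Y$, the kernel, or the choice of the $k$ features.

## 3. Laws beyond monotonicity

### 3.1 An inequality for three variables

For a set $W$ of variables, put $\Delta_W[g]=\langle g,(\Sigma_{YY|X_W}-\Sigma_{YY|X})g\rangle$. Then, for all $g_1,g_2,g_3$,

$$\sum_{1\le i<j\le3}\Delta_{\{i,j\}}[g_i-g_j]\ \le\ 3\sum_{i=1}^3\Delta_{\{i\}}[g_i]. \tag{3}$$

To see this, let $\xi_i=E[g_i(Y)\mid X]-E[g_i(Y)\mid X_i]$. Conditional expectation is the best predictor, so $\Delta_{\{i,j\}}[g_i-g_j]\le E(\xi_i-\xi_j)^2$. Now use $\sum_{i<j}(\xi_i-\xi_j)^2=3\sum_i\xi_i^2-(\sum_i\xi_i)^2$.

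Eq. (3) does not follow from monotonicity among sets of variables. Let $Y$ be uniform on $\{1,2,3\}$ and let $L_{ij}[g]=(g(i)-g(j))^2$, so that $\Sigma_{YY}=(L_{12}+L_{13}+L_{23})/9$. For $\{i,j,l\}=\{1,2,3\}$, consider the candidates

$$\Sigma_{YY|X_i}=\frac{3L_{ij}+3L_{il}+6L_{jl}}{54},\qquad \Sigma_{YY|X_i,X_j}=\frac{5L_{ij}}{54},\qquad \Sigma_{YY|X}=0.$$

They decrease as variables are added, because $3a^2+6b^2\ge2(a+b)^2$. But when $g_i$ is the indicator of class $i$, Eq. (3) would read $60/54\le1$.

### 3.2 The complete list of laws

Suppose that $\mathbb R^m\in\mathcal S$. Theorem 2 in the Appendix shows that $M$ is realizable if and only if there is a block matrix $G=(G_{ST})_{S,T\in\mathcal S}$ with

$$G\ge0,\qquad G_{ST}=M_S\quad\text{whenever } S\subseteq T. \tag{4}$$

The blocks of incomparable pairs are free. In particular, only the inclusions among the subspaces matter, and their angles play no role. For Gaussian $Z$ no rescaling is needed: Eq. (4) and $M_{\mathbb R^m}\le I$ describe exactly the families in Eq. (1).

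Corollary 3 lists all valid homogeneous linear inequalities. Corollary 4 and Theorem 10 show that every monotone family is realizable on every $\mathcal S$ if and only if $k=1$ or $m\le2$.

## 4. Exact constants for variable selection

Identify a set of variables with the coordinate subspace it spans, and let $d_r=\binom r{\lfloor r/2\rfloor}$. By Theorem 5, every monotone family $M$ has a realizable approximation $M'$ with

$$M_W\le M'_W\le d_r\,M_W\qquad\text{for all } 1\le|W|\le r. \tag{5}$$

If $M\le I$, as it is in Eq. (1), there is also a realizable $M'\le I$ with

$$\|M'_W-M_W\|\le\frac12-\frac1{1+\sqrt{d_r}}\qquad\text{for all } 1\le|W|\le r. \tag{6}$$

Theorem 10 shows that both constants are the best that hold for all $m$. This is so in Eq. (5) for every $k\ge2$, and in Eq. (6) for every $k\ge d_r$. Hence the optimal factor is $1$ for two classes, jumps to $d_r\asymp2^r/\sqrt r$ for three classes, and does not grow when further classes are added.

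## 5. Extension to general projections

For general subspaces no such bound survives, even for lines and planes in $\mathbb R^3$. By Theorem 10, no finite factor suffices when $k\ge2$. The worst additive error tends to $1/2$ as $k\to\infty$, which is the error already achieved by ignoring $M$ and taking $M'_S=I/2$.

The factor can instead be bounded in terms of the number of projections. Let $D_N$ be the infimum of the factors that work for all $k$, all monotone families, and all collections of at most $N$ lines and planes in $\mathbb R^m$, where $m\ge3$. Propositions 6 and 11 give

$$D_N\asymp N^{1/3}, \tag{7}$$

with absolute constants.

## 6. Conclusion

Conditional covariance operators satisfy laws that are much stronger than monotonicity, and Eq. (4) describes them. A single scalar contrast need not reveal these laws. For example, $M_S=\mu(S)I$ is realizable for every scalar monotone family $\mu$, so the new inequalities do not shorten a worst-case search for the smallest determinant.

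Our results concern finitely many subspaces at a time. Except for Gaussian $Z$, they do not give the largest feasible signal strength $c$. The growth of the factor in Eq. (7) for a fixed number of classes also remains open.

## Appendix A. Realizable families and their distance from monotone families

### A.1 Characterization of realizable families

The first lemma lets us prescribe what each projection reveals. It combines the additive secret sharing of Ito et al. (1987) with the switching construction from tomography (Lorentz, 1949).

**Lemma 1** *Let $(A_S)_{S\in\mathcal S}$ be random vectors jointly distributed with $Y$. On an enlarged probability space there is a bounded $X\in\mathbb R^m$ such that, for all $T\in\mathcal S$,*

$$E[Z\mid\Pi_TX]=E[Z\mid A_S:\ S\in\mathcal S,\ S\subseteq T].$$

**Proof** Encode each $A_S$ measurably and injectively as a sequence of bits. Let $\mathcal R_S$ consist of $\{0\}$ and the members of $\mathcal S$ that do not contain $S$. Split each bit of $A_S$ into shares indexed by $R\in\mathcal R_S$. The shares are uniform bits conditioned to have the given sum modulo 2, and fresh randomness is used for each bit. To a share indexed by $(S,R)$ attach a fixed unit vector in $R^\perp\setminus S^\perp$, which exists since $S\not\subseteq R$.

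List all shares as $b_1,b_2,\dots$, with attached vectors $w_1,w_2,\dots$, and put $X=\sum_j\lambda^jb_jw_j$. Only finitely many distinct vectors occur. Choose $\lambda>0$ so small that $\lambda/(1-\lambda)$ is less than every nonzero $|\Pi_Tw_j|$, $T\in\mathcal S$. Comparing two sequences of shares at the first differing index with $\Pi_Tw_j\ne0$ shows that $\Pi_TX$ generates the same $\sigma$-field as $\{b_j:\Pi_Tw_j\ne0\}$.

If $S\subseteq T$, this set contains all shares of $A_S$. Otherwise it omits, for each bit of $A_S$, the share with $R=T$. The shares of $A_S$ that it does contain are then uniform and independent of $Y$, of all the vectors $A_{S'}$, and of the shares of the other vectors. The claim follows. ■

**Theorem 2** *Let $\mathbb R^m\in\mathcal S$, and let $(M_S)_{S\in\mathcal S}$ be symmetric $k\times k$ matrices. The following are equivalent.*

*(a) $M$ is realizable on $\mathcal S$.*

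*(b) There are a Hilbert space $H$, a linear map $V:\mathbb R^k\to H$, and orthogonal projections $P_S$ with $P_S\le P_T$ for $S\subseteq T$, such that $M_S=V^*P_SV$.*

*(c) Eq. (4) has a solution.*

*If $Z$ is standard Gaussian, a realizable family can be realized with $c=1$ if and only if $M_{\mathbb R^m}\le I$.*

**Proof** Given (a), take $H=L^2$, let $Vu=c^{-1/2}u^*Z$, and let $P_S$ be conditional expectation given $\Pi_SX$. This proves (b). Given (b), the Gram matrix $G_{ST}=V^*P_SP_TV$ proves (c).

Assume (c), and factor $G_{ST}=v_S^*v_T$ with $v_S:\mathbb R^k\to\mathbb R^n$. Put $V=v_{\mathbb R^m}$, and let $P_T$ project onto the span of the ranges of the $v_S$ with $S\subseteq T$. For these $S$ we have $v_S^*(V-v_T)=M_S-M_S=0$. Hence $P_TV=v_T$, and (b) holds in $\mathbb R^n$.

Suppose that $Z$ is bounded. Let $\zeta$ be uniform on the unit sphere of $\mathbb R^n$. For small $t>0$, give $(\zeta,Y)$ the density $1+t\zeta^*VZ$ with respect to the product of their laws. This preserves both marginals, and $E[Z\mid\zeta]=tV^*\zeta$. Reflection symmetry gives $E[\zeta\mid P_T\zeta]=P_T\zeta$. Lemma 1, applied to $A_S=P_S\zeta$, now gives $M_T(X)=(t^2/n)M_T$.

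Suppose instead that $Z$ is Gaussian. After rescaling $M$ if necessary, we have $V^*V=M_{\mathbb R^m}\le I$. Write $Z=V^*\zeta+(I-V^*V)^{1/2}\zeta'$ with independent standard Gaussian vectors $\zeta,\zeta'$. The same choice of $A_S$ gives $M_T(X)=M_T$. Conversely, $M_{\mathbb R^m}(X)\le\mathrm{Cov}(Z)=I$ always holds. ■

Conditions (a) and (b) remain equivalent when $\mathbb R^m\notin\mathcal S$, since we may adjoin $P_{\mathbb R^m}=I$. Taking direct sums in (b) shows that realizable families form a convex cone.

**Corollary 3** *Let $\mathbb R^m\in\mathcal S$, and let the matrices $B_S$ be symmetric. Then $\sum_S\mathrm{tr}(B_SM_S(X))\ge0$ holds for every $X$ if and only if there is a block matrix $Q\ge0$, vanishing on incomparable pairs, with*

$$B_S=Q_{SS}+\sum_{T\supsetneq S}(Q_{ST}+Q_{TS}).$$

*In that case the sum equals $E[v^*Qv]$, where $v=(E[Z\mid\Pi_SX])_{S\in\mathcal S}$.*

**Proof** Let $\mathcal L$ be the space of symmetric block matrices with $G_{ST}=G_{SS}$ for $S\subseteq T$. By Theorem 2, the inequality is valid exactly when $G\mapsto\sum_S\mathrm{tr}(B_SG_{SS})$ is nonnegative on the positive semidefinite elements of $\mathcal L$.

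The space $\mathcal L$ contains a positive definite matrix, namely the covariance of $(\sum_{R\subseteq S}\zeta_R)_S$ for independent standard Gaussian vectors $\zeta_R$, $R\in\mathcal S$. By semidefinite duality, nonnegativity is therefore equivalent to agreement on $\mathcal L$ with $\mathrm{tr}(QG)$ for some $Q\ge0$. Comparing coefficients gives the stated conditions. The last assertion follows by taking $G=E[vv^*]$. ■

**Corollary 4** *If $k=1$ or $m\le2$, every monotone family is realizable on every $\mathcal S$.*

**Proof** We verify (b). For $k=1$, take $H=L^2[0,M_{\mathbb R^m}]$, let $V$ be the constant function $1$, and let $P_S$ be multiplication by the indicator of $[0,M_S]$.

For $m\le2$, write $M_S=M_{\mathbb R^m}^{1/2}B_SM_{\mathbb R^m}^{1/2}$ with $0\le B_S\le I$. Take $P_{\mathbb R^m}=I$ and, for proper subspaces $S$,

$$V=\begin{pmatrix}M_{\mathbb R^m}^{1/2}\\0\end{pmatrix},\qquad P_S=\begin{pmatrix}B_S&(B_S-B_S^2)^{1/2}\\(B_S-B_S^2)^{1/2}&I-B_S\end{pmatrix}.$$

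These are projections, and distinct lines are incomparable. ■

### A.2 Approximation by realizable families

**Theorem 5** *Let $M$ be monotone, and let $\mathcal S$ consist of the nonempty sets of at most $r$ variables. There is a realizable $M'$ satisfying Eq. (5). If $M\le I$, there is an $M'$ satisfying Eq. (6) that is realized with $c=1$ for Gaussian $Z$.*

**Proof** For $S,W\in\mathcal S$, put

$$A_S=M_S-\frac1{|S|}\sum_{i\in S}M_{S\setminus\{i\}}\ \ge0,\qquad M'_W=\sum_{\emptyset\ne S\subseteq W}A_S. \tag{8}$$

This family satisfies (b), with $V$ the column of blocks $A_S^{1/2}$ and $P_W$ the projection onto the blocks with $S\subseteq W$. Let $\bar M_s$ be the average of $M_S$ over the $s$-element subsets of $W$. Then

$$M'_W=\sum_{s=1}^{|W|}\binom{|W|}s(\bar M_s-\bar M_{s-1}).$$

The differences are positive semidefinite and sum to $M_W$. Their coefficients lie between $1$ and $d_r$, which proves Eq. (5).

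For Eq. (6), we may replace $M$ by $(1-\eta)M$ and let $\eta\to0$, because the solutions of Eq. (4) with $M_{\mathbb R^m}\le I$ form a compact set. So assume that $\|M_{\mathbb R^m}\|<1$.

The family $J_W=(I-M_W)^{-1}-I$ is monotone. Apply Eq. (8) to it, obtaining matrices $A_S$ and sums $J'_W$ with $J_W\le J'_W\le\gamma^2J_W$, where $\gamma=\sqrt{d_r}$. For standard Gaussian $Z$, attach to $S$ the observation $(A_S/\gamma)^{1/2}Z+\zeta_S$, with independent standard Gaussian noises $\zeta_S$. Lemma 1 then realizes, with $c=1$, the family

$$M''_W=I-(I+J'_W/\gamma)^{-1}.$$

Let $f(t)=\gamma t/(1+(\gamma-1)t)$. Since inversion reverses order, the bounds $J_W/\gamma\le J'_W/\gamma\le\gamma J_W$ give

$$I-f(I-M_W)\le M''_W\le f(M_W). \tag{9}$$

Put $\alpha=1/(1+\gamma)$ and $\lambda=4\gamma/(1+\gamma)^2\le1$. The function $f$ is concave on $[0,1]$, with $f(\alpha)=\frac12$ and $f'(\alpha)=1/\lambda$. Hence $\lambda(f(t)-\frac12)\le t-\alpha$.

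Define $M'=\frac{1-\lambda}2I+\lambda M''$. Constant families satisfy (b), so $M'$ is realizable, and it is at most $I$ also at $\mathbb R^m$. Applying the tangent inequality to both sides of Eq. (9) gives

$$-(\tfrac12-\alpha)I\le M'_W-M_W\le(\tfrac12-\alpha)I.\qquad■$$

The next proof uses the division of a pattern into sparse rows and sparse columns, a standard device for Schur multipliers (Davidson and Donsig, 2007).

**Proposition 6** *Let $\mathcal S$ consist of $N$ lines and planes. Every monotone $M$ has a realizable $M'$ with $M\le M'\le CN^{1/3}M$ on $\mathcal S$, where $C$ is absolute.*

**Proof** By Szemerédi and Trotter (1983), a total of $n$ points and lines in the real plane have $O(n^{4/3})$ incidences. After projectivization and a generic projection, this bounds the number of inclusions among any $n$ members of $\mathcal S$. We can therefore remove the members one at a time, each taking part in $O(N^{1/3})$ remaining inclusions, and charge those inclusions to it.

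Adjoin $\mathbb R^m$, and charge the pairs $S\subseteq S$ and $S\subseteq\mathbb R^m$ to $S$. This divides all pairs $S\subseteq T$ into classes $E_1,E_2$ with the following property, for some $\Delta=O(N^{1/3})$. Each $T$ is the upper member of at most $\Delta$ pairs in $E_1$, and each $S$ is the lower member of at most $\Delta$ pairs in $E_2$.

For $S\subseteq T$, write $M_S^{1/2}=C_{ST}M_T^{1/2}$ with $\|C_{ST}\|\le1$. Define maps $\Phi_S,\Psi_T$ from $\mathbb R^k$ to $(\mathbb R^k)^{\mathcal S}\oplus(\mathbb R^k)^{\mathcal S}$ by their nonzero blocks:

- $\Phi_S$ has $\sqrt\Delta\,I$ at position $S$ of the first summand, and $C_{ST}^*$ at position $T$ of the second for $(S,T)\in E_2$.
- $\Psi_T$ has $M_S^{1/2}/\sqrt\Delta$ at position $S$ of the first summand for $(S,T)\in E_1$, and $M_T^{1/2}$ at position $T$ of the second.

Then $\Phi_S^*\Phi_S\le2\Delta I$ and $\Psi_T^*\Psi_T\le2M_T$, and $\Phi_S^*\Psi_T=M_S^{1/2}$ for $S\subseteq T$.

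Let $P_T$ project onto the span of the ranges of the $\Phi_S$ with $S\subseteq T$, and put $V=\Psi_{\mathbb R^m}$. Then $P_TV=P_T\Psi_T$ and $\Phi_T\Phi_T^*\le2\Delta P_T$. Hence

$$M_T=\Psi_T^*\Phi_T\Phi_T^*\Psi_T\le2\Delta\,V^*P_TV\le4\Delta\,M_T.\qquad■$$

### A.3 Monotone families that are far from realizable

A *configuration* is a pair $\mathcal A,\mathcal B$ of finite collections of nonzero subspaces with three properties. The members of $\mathcal A$ have equal dimension, each member of $\mathcal B$ contains at least two of them, and any two of them lie in at most one member of $\mathcal B$. Below, $S$ ranges over $\mathcal A$ and $T$ over $\mathcal B$.

**Lemma 7** *Let $\mathcal A,\mathcal B$ be a configuration.*

*(i) Matrices on $\mathcal A\cup\mathcal B$ that lie between $0$ and $KI$, and satisfy $M_S\le M_T$ for $S\subset T$, extend to a monotone family bounded by $KI$.*

*(ii) Let $\eta>0$, and let $x_S,y_T\in\mathbb R^k$ satisfy $|x_S^*y_T|\le1$ for $S\subset T$. There is a monotone family $M$ with the following property. If a realizable $M'$ satisfies $M\le M'\le DM$ on $\mathcal A\cup\mathcal B$, then there are Hilbert space vectors with*

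$$\|\phi_S\|\le1,\qquad\|\psi_T\|^2\le(1+\eta)D,\qquad\langle\phi_S,\psi_T\rangle=x_S^*y_T\quad(S\subset T). \tag{10}$$

**Proof** (i) For a subspace $R$, put $M_R=0$ if $R$ contains no member of $\mathcal A$, and $M_R=M_S$ if it contains only $S$. If it contains at least two, it lies in at most one $T$. Put $M_R=M_T$ when there is such a $T$, and $M_R=KI$ otherwise. As $R$ grows, its value can only advance along a chain $0\le M_S\le M_T\le KI$ with $S\subset T$.

(ii) Choose $\kappa>0$ with $\kappa|x_S|^2\le\eta$ for all $S$, and put

$$M_S=x_Sx_S^*,\qquad M_T=(1+\eta)(y_Ty_T^*+\kappa I)^{-1}.$$

For $S\subset T$ we have $x_S^*M_T^{-1}x_S\le1$, so $M_S\le M_T$ and (i) applies.

Write $M'_R=V^*P_RV$. The inequality $M_S\le M'_S$ says that $|x_S^*u|\le\|P_SVu\|$ for all $u$. By the Riesz representation theorem, some $\phi_S$ of norm at most one in the range of $P_S$ satisfies $V^*\phi_S=x_S$. Take $\psi_T=P_TVy_T$. Then $\|\psi_T\|^2\le D\,y_T^*M_Ty_T\le(1+\eta)D$, and $\langle\phi_S,\psi_T\rangle=\langle\phi_S,Vy_T\rangle=x_S^*y_T$. ■

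A *grid* is a space $\mathbb F_p^n$, with $p$ prime, together with $d\ge2$ pairwise linearly independent directions $\pi_1,\dots,\pi_d$. Its *grid lines* are the sets $\ell_j(t)=t+\mathbb F_p\pi_j$. Suppose that distinct subspaces $S_\ell$, of equal positive dimension, and distinct subspaces $T_t$ satisfy

$$S_\ell\subset T_t\iff t\in\ell.$$

They then form a configuration, because two grid lines share at most one point. We use two such representations, each available for all large $p$.

*Sets of variables.* Let $r\ge2$ and $a=\lfloor r/2\rfloor$, and index $m=rp$ variables by $\{1,\dots,r\}\times\mathbb F_p$. The points $t$ are the polynomials of degree at most $a$ over $\mathbb F_p$. There are $d=d_r$ directions, namely $\prod_{i\in A}(z-i)$ for the $a$-element sets $A\subset\{1,\dots,r\}$. The grid line $\ell$ through $t$ in direction $A$ consists of the polynomials that agree with $t$ on $A$. Take $S_\ell=\{(i,t(i)):i\in A\}$ and $T_t=\{(i,t(i)):i\le r\}$.

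*Lines and planes.* For any $d\ge2$, take $n=d$ and the coordinate directions, and regard the grid as $\{1,\dots,p\}^d\subset\mathbb R^d$. A generic linear map to $\mathbb R^2$ keeps its points and lines distinct and creates no new incidence. In $\mathbb R^3$, represent an image point $z$ by the plane $(z,1)^\perp$, and an image line $\{z:\langle u,(z,1)\rangle=0\}$ by the span of $u$.

For a function $h$ on a grid and $i\ne j$, define the seminorm

$$[h]_{ij}=\sup\Big|\operatorname{avg}_t\,h(t)\,\langle a_{\ell_i(t)},b_{\ell_j(t)}\rangle\Big|,$$

where the supremum is over Hilbert space vectors of norm at most one. Clearly $[h]_{ij}\le\operatorname{avg}_t|h(t)|$.

**Lemma 8** *Attach independent random variables to all points and grid lines. Let $h(t)$ depend only on those attached to $t,\ell_1(t),\dots,\ell_d(t)$. Suppose that $|h|\le K$, and that $h(t)$ has conditional mean zero given the variables of $\ell_i(t)$ and $\ell_j(t)$. Then $E\,[h]_{ij}\le K(d/p)^{1/4}$.*

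**Proof** On each coset of the span of $\pi_i,\pi_j$, the values of $h$ form a $p\times p$ matrix $F$, whose rows and columns are grid lines in these two directions. The quantity $[h]_{ij}$ is at most the average of $\|F\|/p$ over cosets.

Expand $\mathrm{tr}\,(FF^*)^2$ as a sum over $p^4$ ordered rectangles. For at most $dp^3$ of them, the first corner and its opposite differ by a multiple of some $\pi_l$. This count includes the degenerate rectangles. In every other rectangle, the variables of the first corner and of its grid lines in directions $l\ne i,j$ do not affect the remaining corners, so the term has mean zero. Thus $E\|F\|^4\le K^4dp^3$. ■

The following lemma explains why three classes suffice. It places $d$ random points on two parallel lines in such a way that no pair of points reveals whether they are on the same line. This has no analogue in one dimension.

**Lemma 9** *For every $d\ge2$ and $\eta>0$ there are finitely valued random vectors $x_1,\dots,x_d,y\in\mathbb R^2$ such that $\epsilon_j=x_j^*y\in\{-1,1\}$ and*

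$$E\,\big|E[\epsilon_i\epsilon_j\mid x_i,x_j]\big|\le\eta\qquad(i\ne j).$$

**Proof** Let $\mathcal F$ be the set of products $\prod_qq^{e_q}$ over primes $q\le2d$, with $0\le e_q<L$. Choose signs $\epsilon_j$, a number $\tau\in\mathcal F$, and $\theta\in\{1,\dots,L'\}$ independently and uniformly. Put

$$x_j=\frac1j\,(1,\ \theta+\epsilon_jj\tau),\qquad y=\frac1\tau\,(-\theta,\ 1).$$

Then $x_j^*y=\epsilon_j$. For $i<j$, consider the map that reverses $\epsilon_i$ and replaces $\tau,\theta$ by

$$\tau'=\tau\,\frac{\epsilon_jj-\epsilon_ii}{\epsilon_jj+\epsilon_ii},\qquad\theta'=\theta+\epsilon_jj(\tau-\tau').$$

It is an involution that preserves $x_i$ and $x_j$ and reverses $\epsilon_i\epsilon_j$.

The ratio $\tau'/\tau$ is a quotient of positive integers below $2d$. So $\tau'\notin\mathcal F$ has probability at most $\eta/2$ for large $L$. For $L'$ large in terms of $L$, the event that $\tau'\in\mathcal F$ but $\theta'\notin\{1,\dots,L'\}$ also has probability at most $\eta/2$. The involution pairs all remaining outcomes, and their contributions cancel for each value of $(x_i,x_j)$. ■

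**Theorem 10** *Consider either sets of at most $r$ variables, with $r\ge2$, $d=d_r$ and $m$ sufficiently large, or lines and planes in $\mathbb R^m$, with $m\ge3$ and any $d\ge2$.*

*(i) For $k\ge2$ and $D<d$, there are a finite collection $\mathcal S$ of such subspaces and a monotone family $M$ for which no realizable $M'$ satisfies $M\le M'\le DM$ on $\mathcal S$.*

*(ii) For $k\ge d$ and $\delta<\frac12-\frac1{1+\sqrt d}$, there are such a collection $\mathcal S$ and a monotone family $M\le I$ for which no realizable $M'$ satisfies $\|M'_R-M_R\|\le\delta$ for all $R\in\mathcal S$.*

**Proof** Let $\mathcal S$ be the corresponding representation of a grid with $d$ directions. We index its members by $\ell$ and $t$. Condition (b) passes to principal submatrices. By padding with zeros, it therefore suffices to treat $k=2$ in (i) and $k=d$ in (ii).

(i) Let $\nu$ be the law of $(x_1,\dots,x_d)$ in Lemma 9, with marginals $\nu_j$ and $\nu_{ij}$. Give each grid line $\ell$ in direction $j$ an independent label $x_\ell\sim\nu_j$. If the grid lines through $t$ have labels $x_1,\dots,x_d$, put

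$$w(t)=\frac{\nu(x_1,\dots,x_d)}{\nu_1(x_1)\cdots\nu_d(x_d)}.$$

When $w(t)>0$, draw $y_t$ from the conditional law of $y$ given these labels, using independent randomness at $t$. Otherwise put $y_t=0$. Let $\epsilon_j(t)=x_{\ell_j(t)}^*y_t$, which is a sign whenever $w(t)>0$.

We have $Ew(t)=1$, and $w$ is bounded independently of $p$. Given the labels $x_i,x_j$ of $\ell_i(t),\ell_j(t)$, the mean of $w(t)\epsilon_i(t)\epsilon_j(t)$ is

$$\frac{\nu_{ij}(x_i,x_j)}{\nu_i(x_i)\nu_j(x_j)}\,E[\epsilon_i\epsilon_j\mid x_i,x_j],$$

where the last expectation is that of Lemma 9. This expression has mean absolute value at most $\eta$, and Lemma 8 applies to what remains after it is subtracted. Hence, for large $p$, the sum $\mathcal E=\sum_{i\ne j}[w\epsilon_i\epsilon_j]_{ij}$ has mean less than $2d^2\eta$. Since $\bar w=\operatorname{avg}_tw(t)$ has mean one, we can fix an outcome with

$$\mathcal E<2d^2\eta\,\bar w.$$

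In particular $\bar w>0$.

Let $M$ be the family given by Lemma 7(ii), and suppose that $M'$ exists. For $w(t)>0$, Eq. (10) gives $\langle\sum_j\epsilon_j(t)\phi_{\ell_j(t)},\psi_t\rangle=d$. Apply the Cauchy–Schwarz inequality, average with weights $w$, and expand the square:

$$d^2\bar w\le(1+\eta)D\,\operatorname{avg}_t\,w(t)\Big\|\sum_j\epsilon_j(t)\phi_{\ell_j(t)}\Big\|^2\le(1+\eta)D\,(d\bar w+\mathcal E).$$

Thus $d\le(1+\eta)(1+2d\eta)D$, which is false for small $\eta$.

(ii) Apply Lemma 8 to independent uniform signs $\epsilon_j(t)$, and fix an outcome with $\sum_{i\ne j}[\epsilon_i\epsilon_j]_{ij}\le d^2(d/p)^{1/4}$. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Put $\alpha=1/(1+\sqrt d)$ and $y_t=d^{-1/2}\sum_j\epsilon_j(t)e_j$. For $\ell$ in direction $j$, define

$$M_\ell=(1-\alpha)e_je_j^*,\qquad M_t=I-(1-\alpha)y_ty_t^*.$$

Since $\|e_je_j^*+y_ty_t^*\|=1+d^{-1/2}=1/(1-\alpha)$, we have $M_\ell\le M_t$. Lemma 7(i) extends these matrices to a monotone family bounded by $I$.

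Suppose that $M'_R=V^*P_RV$ is within $\delta$ of $M$ on $\mathcal S$. Put $\phi_\ell=P_\ell Ve_j$ for $\ell$ in direction $j$, and $u_t=d^{-1/2}\sum_j\epsilon_j(t)\phi_{\ell_j(t)}$. Expanding $\|P_tVy_t-u_t\|^2\ge0$ gives

$$y_t^*M'_ty_t\ \ge\ \frac1d\sum_j(M'_{\ell_j(t)})_{jj}+\frac1d\sum_{i\ne j}\epsilon_i(t)\epsilon_j(t)\Big(2(M'_{\ell_j(t)})_{ij}-\langle\phi_{\ell_i(t)},\phi_{\ell_j(t)}\rangle\Big).$$

The left side is at most $\alpha+\delta$, and the first term on the right is at least $1-\alpha-\delta$. Since $\|M'_\ell\|\le2$ and $\|\phi_\ell\|^2\le2$, the average over $t$ of the second term has absolute value at most $6d(d/p)^{1/4}$. Hence

$$\delta\ge\tfrac12-\alpha-3d(d/p)^{1/4},$$

which is false for large $p$. ■

**Proposition 11** *For every integer $n\ge2$, we have $D_{3n^3}\ge n/8$.*

**Proof** We use the point and line arrangement of Elekes (2002). Take the points $\{1,\dots,n\}\times\{1,\dots,2n^2\}$, and the lines with slope in $\{1,\dots,n\}$ and intercept in $\{1,\dots,n^2\}$. In homogeneous coordinates they give a configuration of $2n^3$ lines $S$ and $n^3$ planes $T$ in $\mathbb R^3$. It has $n^4$ inclusions, and each member takes part in at most $n$.

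Every bipartite graph with degrees at most $n$ has a signing of its edges whose adjacency matrix has norm at most $2\sqrt n$ (Marcus et al., 2015). Choose such signs $\epsilon_{ST}$ for the inclusions. Apply Lemma 7(ii) in $\mathbb R^{\mathcal A}$, with $x_S=e_S$ and $y_T=\sum_{S\subset T}\epsilon_{ST}e_S$. If the factor $D$ is attainable, then

$$n^4=\sum_{S\subset T}\epsilon_{ST}\langle\phi_S,\psi_T\rangle\le2\sqrt n\cdot\sqrt{2n^3}\cdot\sqrt{(1+\eta)Dn^3}.$$

Thus $D\ge n/(8(1+\eta))$, and $\eta>0$ is arbitrary. ■
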